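# The Asynchronous Universality of Sigmoidal Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kilian and Siegelmann showed that a finite recurrent network with activation $\sigma(x)=2/(1+e^{-x})-1$ can simulate any Turing machine when all neurons are updated in lockstep. We show that lockstep is unnecessary. Suppose that at each step every neuron is updated with some probability at least $p$, and otherwise keeps its value. The probabilities may be unequal and unknown, and an adversary may move them by up to $t^{-\gamma}$ at step $t$. For all $p,\gamma,\delta>0$ we construct one network, with rational weights and zero thresholds, that is universal under every such schedule. Its error probability over the entire computation is at most $\delta$, and its size depends only on $\gamma$. When the simulated machine does not halt, a successful run stays near the zero state and converges to it. A halting computation that uses space $S$ takes $2^{O(S)}$ steps. On inputs of length $n$, it suffices to keep $O(n+\log t)$ bits of precision at step $t$, and for simulations that tolerate this much roundoff the exponential slowdown is unavoidable.

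## 1. INTRODUCTION

We study finite sigmoidal networks whose neurons do not share a clock. Such a network has a state $z\in\mathbb R^N$ and a weight matrix $W$; we will not need thresholds. Since $\sigma(x)=\tanh(x/2)$, doubling the weights turns a tanh network into a $\sigma$-network, and we work with tanh throughout. Write $F_h(z)=\tanh(\sum_g W_{hg}z_g)$. The state evolves by

$$z_h(t+1)=z_h(t)+\xi_h(t)\bigl(F_h(z(t))-z_h(t)\bigr)+\eta_h(t). \tag{1}$$

Here $\xi_h(t)\in\{0,1\}$ records whether neuron $h$ *fires* at step $t$. The *perturbation* $\eta(t)$ models roundoff, and is zero in exact arithmetic.

Let $\mathcal F_t$ denote the history before step $t$. Thus $z(t)$ is $\mathcal F_t$-measurable, and $\xi(t),\eta(t)$ are $\mathcal F_{t+1}$-measurable. The *rate* of neuron $h$ is $p_h(t)=\Pr[\xi_h(t)=1\mid\mathcal F_t]$. We call $\xi$ a *$(p,\gamma)$-schedule* if, for all $h$ and all $t\ge0$,

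$$p_h(t)\ge p,\qquad |p_h(t+1)-p_h(t)|\le (t+1)^{-\gamma}. \tag{2}$$

No independence between neurons is assumed. Examples with constant rates include:

- synchronous updating, with $p=1$;
- one uniformly random neuron per step, as in Hopfield's dynamics [10], with $p=1/N$;
- the firing order of independent Poisson clocks whose unknown intensities lie within a factor $R$ of each other, with $p=1/(RN)$.

Condition (2) also allows an adversary who watches the network to move the rates across $[p,1]$ infinitely often.

### 1.1. *Previous Work*

Siegelmann and Sontag [19] proved universality for synchronous networks with the saturated-linear activation. Kilian and Siegelmann [11] proved it for $\sigma$, with exponential slowdown, by means of alarm clock machines. Their construction stores data in the exact step at which a signal arrives, and it subtracts the outputs of neurons that have read the same value at the same moment. Both devices depend on synchrony. They noted that the construction is very sensitive to noise, and they conjectured that its transcendental weights could be replaced by rational ones. Bournez's recent characterization of primitive recursion by networks with general activations [3] also assumes synchronous iteration.

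Asynchrony is well understood for discrete elements, where a cell can wait for its neighbors without losing anything. See Nakamura [15] for cellular automata, Orponen [16] for threshold networks, and the recent work of Gökmen et al. [7]. Such systems need unboundedly many elements for unbounded memory. Siegelmann [18] treated faulty and asynchronous analog neurons for the saturated-linear activation, whose flat and linear pieces provide exact gates and exact storage. The sigmoid has no such pieces. We know of no earlier universality theorem for finite sigmoidal networks under random updates.

On the negative side, Maass and Orponen [13] showed that a broad class of analog noise of fixed magnitude reduces bounded analog systems to finite automata.

We also draw on work on differential equations. Branicky [4] iterated a map by alternately loading two registers, and Graça, Campagnolo and Buescu [8] made this method robust. Cardona, Miranda and Peralta-Salas [5] confined a polynomial simulation to a compact space by slowing it down. Cotler and Rubinfien [6] gave a polynomial simulation that tolerates additive forcing in every variable. Korda [12] showed that Lyapunov stability of a degenerate equilibrium of a polynomial field is undecidable.

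### 1.2. *The Results of This Paper*

For every $\gamma\in(0,1]$ we find a size $N$ such that, for all $p,\delta>0$, there is an $N$-neuron network with rational weights that behaves as follows. A Turing machine $M$ and an input $\alpha$ are encoded in a rational initial state. Under any $(p,\gamma)$-schedule, with probability at least $1-\delta$:

- if $M$ halts on $\alpha$ within space $S>|\alpha|$, the output neuron exceeds $\frac34$ within $2^{O(S)}$ steps;
- if $M$ does not halt on $\alpha$, every neuron stays in $[-\delta,\delta]$ forever and tends to $0$.

The precise statement is Theorem 2. Every neuron is subject to the schedule. Since $N$ does not depend on $p$, we may take $p\le 1/N$, so schedules that fire one neuron at a time are covered.

The synchronous case shows that rational weights suffice for universality, as conjectured in [11]. Our output convention differs from theirs in one respect: after the machine halts, the output rises gradually through the interval $(\frac14,\frac34)$.

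The theorem also allows adversarial perturbations of size $(t+t_0)^{-4}$, where $\log t_0=O(|M|+|\alpha|)$. Proposition 5.2 shows that no simulation with this tolerance has subexponential slowdown. We make no claim about worst-case update orders.

### 1.3. *Techniques Used*

The controller in [11] sleeps most of the time so that it does not corrupt the data. Under random updates even one awakening is dangerous, because a neuron that moves by a constant amount is seen by its successors at different times. We therefore carry the idea of sleep to its limit. Our network does not wake until the simulated machine has halted. The whole computation takes place at a small scale $s$, and it becomes smaller and slower as it proceeds. The random part of the timing error then averages out with increasing accuracy.

The systematic part does not average out. To obtain a polynomial from sigmoids, one takes a linear combination in which the low-order terms cancel. If the neurons in the combination fire at different rates, they lag by different amounts, and the cancellation leaves a term proportional to the velocity of their inputs. A fixed, unknown fraction of the motion of one variable thus leaks into the others. Slowing down does not reduce this fraction.

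We remove the leak by computing each polynomial in two stages. The first stage produces very small signals, and the second multiplies three of them together. Lag in the first stage is harmless because the product is insensitive to each factor. Lag in the second stage is harmless because its inputs hardly move. The only remaining effect of the rates is to multiply each coordinate's speed by its own positive factor. We design a differential equation whose computation is indifferent to such factors.

The alternating registers in that equation come from [4], and the memoryless control comes from [11]. Extracting monomials from a smooth activation is classical [17]. Comparing a random asynchronous iteration with a differential equation is a standard method in stochastic approximation [2]. There, decreasing step sizes are supplied from outside, whereas our network has to slow itself down.

Section 2 constructs the differential equation. Section 3 builds the network, and Section 4 proves that it follows the equation. Section 5 treats other activations and the lower bound.

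Throughout, $|\cdot|$ is the maximum norm. Unless stated otherwise, constants in $O$, $\Omega$ and $\Theta$ depend only on $p$ and $\gamma$.

## 2. FADING COUNTER MACHINES

For $n\in\mathbb N^k$, let $\zeta(n)\in\{0,1\}^k$ have a $1$ exactly where $n$ has a $0$. We fix a counter machine $\mathcal C$ of the form

$$n(j+1)=n(j)+\Delta(\zeta(n(j))),\qquad \Delta:\{0,1\}^k\to\{-1,0,1\}^k,$$

and an encoding $(M,\alpha)\mapsto n(0)$, with the following properties.

- The encoding has length $O(|M|+|\alpha|)$ and is computable in that much space.
- On encoded inputs the counters stay nonnegative, and $n_k=0$ until $\mathcal C$ halts. From then on $n=(0,\dots,0,1)$.
- $\mathcal C$ halts if and only if $M$ halts on $\alpha$. If $M$ halts within space $S>|\alpha|$, then $\mathcal C$ halts within $2^{O(S)}$ steps, with a constant depending on $M$.

To obtain $\mathcal C$, apply the usual simulation of tapes by counters [9, 14] to a universal Turing machine. Make the resulting machine empty its counters before halting. Then represent each control state by an extra counter with value $0$ or $1$, using counter $k$ for the halting state. We extend $\Delta$ to a multilinear polynomial map on $\mathbb R^k$.

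The *fading counter machine* is a vector field in $m=4k+5$ variables

$$x=(X,\;Y,\;u,\;v,\;w_0,\dots,w_{2k}),\qquad X=(s,c_1,\dots,c_k),\quad Y\in\mathbb R^{k+1}.$$

We call $s>0$ the *scale*. Counter $i$ is stored as $c_i/s^3$, and $Y$ is a second register. The pair $(u,v)$ is an oscillator. The variable $w_j$ tracks $|\ell_j|$, where

$$\ell_0=u,\qquad \ell_i=c_i-\tfrac14s^3,\qquad \ell_{k+i}=c_i-\tfrac34s^3\qquad(1\le i\le k).$$

Put

$$Z_i=\tfrac12+\frac{w_{k+i}-w_i}{s^3},\qquad \Gamma=1+s^2(1-2Z_k),\qquad \Phi=\bigl(\Gamma s,\ \Gamma^3(c+s^3\Delta(Z))\bigr).$$

The $Z_i$ are the zero tests. The map $\Phi$ performs one step of $\mathcal C$ and changes the scale, which shrinks before halting and grows afterwards. The vector field $f$ is

$$\begin{aligned}
f_Y&=s^{-3}(w_0+u)(\Phi-Y), & f_u&=2u-2u^3/s^2-v,\\
f_X&=s^{-3}(w_0-u)(Y-X), & f_v&=2v-2v^3/s^2+u,\\
f_{w_j}&=s^{-15}(\ell_j^2+s^{14}-w_j^2).
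\end{aligned}$$

It satisfies $f(-x)=-f(x)$. Fix an integer $J\ge1$ such that $s^Jf$ is polynomial. Its coefficients are rational.

A *$p$-trajectory* is an absolutely continuous curve $x:[0,\tau_1]\to\{s>0\}$ such that, almost everywhere,

$$|\dot x_i-d_i(\tau)f_i(x)|\le s^7\qquad(1\le i\le m)$$

for some measurable functions $d_i$ with values in $[p/4,2]$.

A point $x$ is a *morning state for* $n\in\mathbb N^k$ if

- (M1) $0\le u\le s/2$ and $-2s\le v\le -s/2$;
- (M2) $|Y-X|\le s^3$;
- (M3) $0\le w_j-|\ell_j|\le4s^7$ for all $j$;
- (M4) $|n|\le s^{-2}$ and $|c/s^3-n|\le\frac18$.

**THEOREM 1.** *Let $\varepsilon>0$ be sufficiently small in terms of $p$, and let $n(0),n(1),\dots$ be the run of $\mathcal C$ on an encoded input. Let $x$ be a $p$-trajectory on $[0,\tau_1]$ with $s\le2\varepsilon$ throughout. Suppose that $x(0)$ is a morning state for $n(0)$, with scale $a_0$ and $|c/s^3-n(0)|\le\frac1{16}$.*

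*Then $[0,\tau_1]$ splits into "days" of length $\Theta(1)$, the last possibly incomplete, such that day $j$ begins in a morning state for $n(j)$. Moreover:*

(a) *$|x|\le3s$ throughout, and $\int_0^{\tau_1}s^4\,d\tau=O(\varepsilon^2)$;*

(b) *$s(\tau)^{-2}=O(a_0^{-2}+\tau)$;*

(c) *if $\mathcal C$ never halts, then $s(\tau)^{-2}\ge\frac12a_0^{-2}+\Omega(\tau)$;*

(d) *if $\mathcal C$ halts after $K$ steps, then $\tau_1=O(a_0^{-2}+K)$.*

We first analyze one day and then add up the errors.

### 2.1. *A Single Day*

**LEMMA 2.1.** *Let a $p$-trajectory start in a morning state for $n$ with sufficiently small scale $a$. Put $\Gamma^*=1-a^2$ if $n_k=0$, and $\Gamma^*=1+a^2$ otherwise. After a time $\Theta(1)$ the trajectory reaches a point that satisfies* (M1)–(M3) *and*

$$s=\Gamma^*a+O(a^7),\qquad c/s^3=c(0)/a^3+\Delta(\zeta(n))+O(a^4),$$

*unless its interval of definition ends first. Until then, $s=a+O(a^3)$ and $|x|\le3s$.*

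*Proof.* Write $b_j=w_j-|\ell_j|$ and

$$X^*=\bigl(\Gamma^*a,\ (\Gamma^*)^3(c(0)+a^3\Delta(\zeta(n)))\bigr).$$

By (M4), $|c(0)|\le a+a^3$, and so $|X^*-X(0)|\le5a^3$. We argue under the provisional bounds

$$|X-X(0)|,\ |Y-X(0)|\le6a^3,\qquad |u|,|v|\le3a,\qquad |b_j|\le5a^7. \tag{3}$$

They hold strictly at time $0$. We will see that they remain strict for as long as they hold during the day, so by continuity they hold all day.

Under (3) we have $Z=O(1)$ and $\Phi-X=O(a^3)$. Hence the derivatives of $X,Y,u,v$ and $\ell_j$ are all $O(a)$.

*The absolute values.* Almost everywhere,

$$\dot b_j=d\,s^{-15}\bigl(s^{14}-b_j^2-2|\ell_j|b_j\bigr)+O(a),$$

where $d\in[p/4,2]$. This is at least $\Omega(1/a)$ when $-a^7/2\le b_j\le0$, and at most $-\Omega(1/a)$ when $b_j\ge2a^7$. Thus $b_j$ stays in $[0,4a^7]$. After time $O(a^8)$ it stays in $[0,2a^7]$.

*The oscillator.* Let $U=u/a$, $V=v/a$ and $\psi(y)=2y(1-y^2)$. Then

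$$\dot U=d_u(\psi(U)-V)+O(a^2),\qquad \dot V=d_v(\psi(V)+U)+O(a^2).$$

Since $\psi(y)\le-\frac{15}4$ for $y\ge\frac32$, each of $|U|$ and $|V|$ decreases whenever it is at least $\frac32$. In particular both remain at most $2$.

Initially $U\in[0,\frac12]$ and $V\in[-2,-\frac12]$. While $U\le\frac23$, the variable $V$ cannot rise above $-\frac12$, because $\psi(-\frac12)+\frac23<0$. So $U$ increases at speed $\Theta(1)$ until it reaches $\frac23$.

While $V\le0$, we have $\dot U=\Omega(1)$ whenever $U\in[\frac12,\frac9{10}]$. Therefore, until $V$ reaches $0$, the variable $U$ stays at least $\frac23$, and after a bounded time it stays at least $\frac9{10}$. From then on $\dot V=\Omega(1)$, since $\psi\ge-\frac45$ on $(-\infty,0]$.

Thus, in time $\Theta(1)$ and within the quadrant $U\ge0\ge V$, the oscillator reaches a point with $V=0$ and $U\in[\frac23,\frac32]$.

The substitution $(U,V)\mapsto(V,-U)$ preserves the form of the equations, so this argument applies four times in succession. The day ends after the fourth quarter, with $U=0$ and $V\in[-\frac32,-\frac23]$. We have $u\ge0$ in the first two quarters and $u\le0$ in the last two. In each of these two halves $|U|$ reaches $\frac23$ and has bounded speed, so $\int|U|\,d\tau=\Omega(1)$ over each half.

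*The registers.* In the first half, $w_0-u=b_0=O(a^7)$. Hence $\dot X=O(a^7)$ and $X=X(0)+O(a^7)$. Since $c=O(a)$, the ratio $c/s^3$ changes by only $O(a^4)$, and so remains within $\frac14$ of $n$.

The function $\frac12+|y-\frac34|-|y-\frac14|$ equals $1$ for $y\le\frac14$ and $0$ for $y\ge\frac34$. It follows that

$$Z=\zeta(n)+O(a^4),\qquad \Gamma=\Gamma^*+O(a^6),\qquad \Phi=X^*+O(a^7).$$

Each coordinate of $Y$ therefore satisfies

$$\dot Y_i=A(\tau)\bigl(X_i^*+O(a^7)-Y_i\bigr)+O(a^7),$$

where $A=d\,s^{-3}(w_0+u)\ge0$ has integral $\Omega(a^{-2})$ over this half. By variation of constants, $Y_i$ stays within $O(a^7)$ of the segment from $Y_i(0)$ to $X_i^*$, and it ends at $X_i^*+O(a^7)$.

In the second half, $w_0+u=b_0$ and $\Phi-Y=O(a^3)$. So $\dot Y=O(a^7)$, and $Y=X^*+O(a^7)$ throughout. The same variation of constants shows that $X_i$ stays within $O(a^7)$ of the segment from $X_i(0)$ to $X_i^*$, and ends at $X^*_i+O(a^7)$.

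These estimates make (3) strict and give all the assertions. ∎

### 2.2. *The Whole Run*

*Proof of Theorem 1.* We apply Lemma 2.1 inductively. If $a_j$ is the scale on morning $j$, then

$$a_{j+1}^{-2}-a_j^{-2}\in\begin{cases}[1,3]&\text{before halting,}\\ [-3,-1]&\text{after halting.}\end{cases} \tag{4}$$

Since $a_j\le2\varepsilon$, the sum over the mornings reached so far satisfies

$$\sum_j a_j^4\le2\sum_{i\ge0}\bigl((2\varepsilon)^{-2}+i\bigr)^{-2}=O(\varepsilon^2).$$

The error in $c/s^3$ on the next morning is therefore at most $\frac1{16}+O(\varepsilon^2)\le\frac18$. The bound $|n(j)|\le a_j^{-2}$ also persists: before halting $|n|$ grows by at most $1$ per step, and afterwards $|n|=1$. So (M4) holds and the induction continues.

Assertion (a) follows from Lemma 2.1 and the same sum. During day $j$ we have $s^{-2}=a_j^{-2}+O(1)$. Since days have length $\Theta(1)$, (4) gives (b), (c) and (d). ∎

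## 3. IMPLEMENTING THE VECTOR FIELD WITH SIGMOIDS

Fix an odd integer $\mu\ge(3J+30)/\gamma$, and put

$$\kappa=2J+20,\qquad \nu=3\mu+1,\qquad Q=\nu+8,\qquad q=\nu+4,\qquad \beta=\frac p{8q}.$$

The network will follow $f$ at a speed proportional to $s^\nu$. We use the following standard fact.

**LEMMA 3.1.** *For each dimension $d$ there is a finite set $\mathcal L_d$ of integer linear forms, depending only on $d$ and $Q$, with the following property. Every odd analytic germ $g$ at $0\in\mathbb R^d$ with rational Taylor coefficients can be written as*

$$g(x)=\sum_{l\in\mathcal L_d}\chi_l\tanh l(x)+O(|x|^Q),$$

*with a constant depending on $g$. The $\chi_l$ are fixed rational linear combinations of the Taylor coefficients of $g$ of degree less than $Q$.*

*Proof.* All odd Taylor coefficients of tanh are nonzero rationals. By inverting a Vandermonde matrix, each odd power $y^r$ with $r<Q$ is a rational combination of $\tanh y,\dots,\tanh Qy$, up to $O(y^Q)$. By polarization, each monomial of degree $r$ is a rational combination of $r$th powers of integer linear forms. ∎

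The network has one *slow neuron* for each coordinate $x_i$, one output neuron, and the *fast neurons* described next. A large integer $\lambda$ and a small rational $\omega>0$ will be chosen in Lemma 3.2.

*Helpers.* Apply Lemma 3.1 to $y\mapsto\operatorname{artanh}(y/\lambda)-y/\lambda$, and substitute $y=\lambda x_i$. This gives rationals $\chi_l=O(\lambda^{-3})$ such that, for fixed $\lambda$,

$$x_i+\sum_{l\in\mathcal L_1}\chi_l\tanh l(\lambda x_i)=\operatorname{artanh}x_i+O(|x_i|^Q).$$

For each $i$ and $l$ we include a helper $h_{il}$ with update $\tanh l(\lambda x_i)$. The helpers let a slow neuron hold its value almost exactly.

*The first stage.* The functions $g_0=s^\mu$ and $g_i=s^{\mu+1}f_i$, for $1\le i\le m$, are odd polynomials divisible by $s^{\mu-J}$. We include a layer of neurons with updates $\tanh l(x)$, for $l\in\mathcal L_m$, followed by *relays* $y_0,\dots,y_m$. The weights into $y_i$ are those that Lemma 3.1 gives for $\operatorname{artanh}g_i$.

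*The second stage.* Lemma 3.1 gives a function

$$\Pi(y,y')=\sum_{l\in\mathcal L_2}\chi'_l\tanh l(y,y')=y^2y'+O(|(y,y')|^Q).$$

For each $i\ge1$ and $l\in\mathcal L_2$ we include a *product neuron* $h'_{il}$ with update $\tanh l(y_0,y_i)$.

*The slow neurons.* The update of $x_i$ is

$$F_i=\tanh\Bigl(x_i+\sum_l\chi_lh_{il}+\omega\sum_l\chi_l'h'_{il}\Bigr).$$

*The output.* The output neuron $z_{\rm out}$ has update $\tanh(2s/\varepsilon)$, where the small rational $\varepsilon$ is chosen last. It feeds no other neuron, and no other weight depends on $\varepsilon$.

All weights are rational, and the number of neurons depends only on $\gamma$.

The connections among fast neurons are acyclic. So if $x$ is held fixed, each fast neuron $h$ has a well-defined *settled value* $H_h(x)$. The function $H_h$ is analytic and globally Lipschitz, and $H_h(0)=0$. For the relays,

$$H_{y_i}=g_i+O(|x|^Q),\qquad H_{y_i}=O(|x|^{\mu-J}),\qquad \nabla H_{y_i}=O(|x|^{\mu-J-1}). \tag{5}$$

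Let $G_i(x)=F_i(x,H(x))-x_i$. By construction,

$$x_i+G_i(x)=\tanh\bigl(\operatorname{artanh}x_i+\omega s^\nu f_i(x)+O(|x|^Q)\bigr).$$

Thus $G$ is analytic and vanishes at $0$ to order at least $\nu-J$. For small $s$ and $|x|\le4s$, the mean value theorem gives

$$G_i(x)=\theta_i\,\omega s^\nu f_i(x)+O(s^{\nu+8}),\qquad \theta_i=\theta_i(x)\in[\tfrac12,1]. \tag{6}$$

We now make the feedback through the fast neurons weak.

**LEMMA 3.2.** *One can choose $\lambda$, $\omega$ and a number $\pi_h>0$ for each fast neuron $h$, all depending only on $p$ and $\gamma$, so that*

$$|W_{ih}|\le\pi_h,\qquad \sum_{h\text{ fast}}\pi_h|W_{hg}|\le\beta\pi_g,\qquad \sum_{h\text{ fast}}\pi_h\operatorname{Lip}(H_h)\le\beta \tag{7}$$

*for all slow $i$ and fast $g,h$.*

*Proof.* Give each helper $\pi_h=\lambda^{-2}$. Its outgoing weight is $O(\lambda^{-3})$, its Lipschitz constant is $O(\lambda)$, and it is not connected to any other fast neuron. For large $\lambda$ the helpers satisfy the first two conditions and contribute at most $\beta/2$ to the last sum.

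For the other fast neurons put $\pi_h=\omega\pi_h^0$. Choose $\pi^0_h\ge1+\max_l|\chi_l'|$ on the product neurons. Then choose $\pi^0$ on the relays, and after that on the first layer, large enough for the second condition. These choices and the functions $H_h$ do not depend on $\omega$. A sufficiently small $\omega$ gives the third condition. ∎

## 4. ASYNCHRONOUS SIGMOIDAL NETWORKS ARE UNIVERSAL

**THEOREM 2.** *For every $\gamma\in(0,1]$ there is an $N$ with the following property. For all $p\in(0,1]$ and $\delta\in(0,\frac14]$ there are*

- *an $N$-neuron $\sigma$-network with rational weights and zero thresholds, and*
- *an encoding $(M,\alpha)\mapsto(z(0),t_0)\in\mathbb Q^N\times\mathbb N$, of linear length and computable in linear space,*

*such that for every $(M,\alpha)$, every $(p,\gamma)$-schedule, and all perturbations with $|\eta(t)|\le(t+t_0)^{-4}$, the following holds with probability at least $1-\delta$.*

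(i) *If $M$ does not halt on $\alpha$, then $|z(t)|\le\delta$ for all $t$, and $z(t)\to0$.*

(ii) *If $M$ halts on $\alpha$ within space $S>|\alpha|$, then $z_{\rm out}(t)>\frac34$ for some $t\le2^{O(S)}$. The constant depends only on $M,p,\gamma,\delta$.*

We use the network of Section 3, with $\varepsilon$ sufficiently small in terms of $p,\gamma,\delta$. Until the last part of the proof we ignore the output neuron.

*The initial state.* Let $1/s_0=\lceil20/(\delta\varepsilon)\rceil+|n(0)|$ and $t_0=s_0^{-\mu}$. Set

$$s=s_0,\quad c=s_0^3n(0),\quad Y=X,\quad u=s_0/4,\quad v=-s_0,\quad w_j=|\ell_j|+2s_0^7.$$

Every point within $s_0^8$ of this $x(0)$ is a morning state for $n(0)$ with $|c/s^3-n(0)|\le\frac1{16}$. Set each fast neuron to a rational within $s_0^\nu$ of its settled value, and set $z_{\rm out}=0$. For a fixed network, these numbers can be written and computed with $O(|M|+|\alpha|)$ bits.

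*Calm times.* Define the *residuals* $r_h$, the *lags* $e_h$ of the fast neurons, and the total lag $D$ by

$$r_h=F_h(z)-z_h,\qquad e_h=z_h-H_h(x),\qquad D=\sum_{h\text{ fast}}\pi_h|e_h|.$$

Let $\rho(s)=s^{\nu-J-1}$. A time $t$ is *calm* if

- (C1) $0<s\le2\varepsilon$, $\ |x|\le4s$, and $s^{-\mu}\le t+t_0$;
- (C2) $D\le\rho(s)$.

Time $0$ is calm. Since tanh is 1-Lipschitz, (7) gives

$$|r_i|\le|G_i(x)|+D\quad(i\text{ slow}),\qquad |F_h(z)-H_h(x)|\le\sum_{g\text{ fast}}|W_{hg}||e_g|\quad(h\text{ fast}). \tag{8}$$

At a calm time it follows that

$$|\eta(t)|\le s^{4\mu}\le s^{\nu+8},\qquad |e|,\ |r|,\ |z(t+1)-z(t)|=O(\rho(s)). \tag{9}$$

*Blocks.* The steps before $t_0$ form a warm-up period. We divide the later steps into blocks $[t_j,t_{j+1})$, where

$$t_{j+1}=t_j+L_j,\qquad L_j=\lceil s(t_j)^{-\kappa}\rceil.$$

Block $j$ is *unlucky* if, for some neuron $h$,

$$\Bigl|\sum_{t_j\le t<t_{j+1}}(\xi_h(t)-p_h(t))\,r_h(t)\Bigr|>L_j\,s(t_j)^{\nu+8}.$$

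Let $T\le\infty$ be the first time $t$ at which one of the following occurs:

- (S1) $t$ is not calm;
- (S2) $t=t_{j+1}$ and block $j$ is unlucky;
- (S3) $t=t_j$ for some $j$, and $s(t)\ge\varepsilon$.

This is a stopping time. If $t'<T$ and $s(t')=a$, then (9) and induction on $t$ give

$$|x(t)-x(t')|=O\bigl((t-t')\rho(a)\bigr)\le a^8\qquad\text{for }t'\le t\le\min(T,\,t'+a^{-\mu}). \tag{10}$$

Here we used $a^{-\mu}\rho(a)=a^{2\mu-J}$. Estimate (10) covers the warm-up period and each block, up to time $T$.

### *Proof of Correctness*

We first show that the slow neurons follow a $p$-trajectory until time $T$. Theorem 1 then bounds a sum of powers of the scale. That sum in turn bounds the probability of stopping by (S1) or (S2).

**LEMMA 4.1.** *Suppose $t_{j+1}<T$. With $a=s(t_j)$ and $L=L_j$, there are $d_i\in[p/4,2]$ such that*

$$x_i(t_{j+1})-x_i(t_j)=\omega La^\nu\bigl(d_if_i(x(t_j))+O(a^8)\bigr)\qquad(1\le i\le m).$$

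*Proof.* Write $[y]$ for the change of a quantity $y$ over the block. Put $\rho=\rho(a)$, $p_h=p_h(t_j)$ and $E=La^{\nu+8}$. Our choice of exponents gives

$$\rho,\quad L^2\rho^2,\quad L\rho\,a^{\mu-J-1},\quad L^2\rho\,a^{\gamma\mu}\ =\ O(E). \tag{11}$$

These four bounds use, respectively, $\kappa\ge J+9$, $\ \nu\ge\kappa+2J+10$, $\ \mu\ge2J+10$, and $\gamma\mu\ge\kappa+J+9$.

*Step 1: sums of residuals.* In the block we have $t\ge t_0$. By (2) and (C1), each rate changes per step by at most $2(t+t_0)^{-\gamma}=O(a^{\gamma\mu})$. Hence $p_h(t)=p_h+O(La^{\gamma\mu})$. Sum (1) over the block, which is not unlucky. By (9) and (11),

$$\sum_t r_h(t)=\frac{[z_h]}{p_h}+O(E) \tag{12}$$

for every slow or fast neuron $h$.

*Step 2: eliminating the lags.* Let $P(x)$ and $P'(x)$ be the Jacobians of the fast and slow updates, respectively, with respect to the fast neurons, evaluated at $(x,H(x))$. Taylor's formula gives

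$$r_{\rm fast}=(P-I)e+O(\rho^2),\qquad r_{\rm slow}=G(x)+P'e+O(\rho^2).$$

The fast neurons form at most three layers, so $P^3=0$. With $A=P'(I+P+P^2)$ we obtain

$$r_i+\sum_{h\text{ fast}}A_{ih}(x)\,r_h=G_i(x)+O(\rho^2).$$

During the block $x$ moves by $O(L\rho)$. The derivative of $A$ is $O(1)$ and that of $G$ is $O(\rho)$. We may therefore freeze $A$ and $G$ at $x(t_j)$, at a total cost of $O(L^2\rho^2)$. Summing over the block and using (12),

$$\frac{[x_i]}{p_i}+\sum_{h\text{ fast}}A_{ih}\frac{[z_h]}{p_h}=L\,G_i(x(t_j))+O(E). \tag{13}$$

*Step 3: the leak is diagonal.* For fast $h$ we have $[z_h]=[H_h(x)]+O(\rho)=O(L\rho)$. There are three kinds of terms in (13).

- *Relays and first-layer neurons.* For a relay $h$, the chain rule shows that $A_{ih}$ is either zero or a bounded multiple of a partial derivative of $\Pi$ at $(H_{y_0},H_{y_i})$. Since $\nabla\Pi(0)=0$, (5) gives $A_{ih}=O(a^{\mu-J})$. A first-layer neuron acts only through the relays, so its coefficient obeys the same bound. These terms are $O(L\rho\,a^{\mu-J})=O(E)$.

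- *Product neurons.* Here $A_{ih}=O(1)$, and (5) gives $\nabla H_h=O(a^{\mu-J-1})$. Hence $[z_h]=O(L\rho\,a^{\mu-J-1}+\rho)=O(E)$.

- *Helpers.* We have $A_{ih}=0$ unless $h$ is a helper of $x_i$. In that case $|A_{ih}|\le\pi_h$, and $H_h$ depends on $x_i$ alone. By (7), these terms add up to $b_i[x_i]+O(\rho)$ for some $b_i$ with $|b_i|\le\beta/p\le\frac12$.

Thus $(1/p_i+b_i)[x_i]=L\,G_i(x(t_j))+O(E)$. By (6), the lemma holds with $d_i=\theta_i/(1/p_i+b_i)\in[p/3,2]$. ∎

Join the points $x(t_j)$ with $t_j<T$ by straight segments, traversing segment $j$ in time $\omega L_js(t_j)^\nu$. We call this curve the *polygon*. Along a segment with initial scale $a$, the field $f$ varies by $O(a^{-J-1}L_j\rho(a))=O(a^8)$. By Lemma 4.1, for small $\varepsilon$ every finite initial part of the polygon is a $p$-trajectory.

By (10), the polygon starts within $s_0^8$ of $x(0)$. By (S3), its scale is less than $\varepsilon$. Hence Theorem 1 applies to it.

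**LEMMA 4.2.** *On every run,* (C1) *holds at all finite times $t\le T$, and*

$$\sum_{t<T}s(t)^q=O(\varepsilon^2).$$

*Proof.* At time $0$, and at every $t_j<T$, we have $s<\varepsilon$ and $|x|\le3s$, by the encoding and Theorem 1(a). With (10), this gives the first two parts of (C1) up to and including time $T$. By (9), the quantity $s^{-\mu}$ changes by $O(s^{2\mu-J-1})\le1$ in each step before $T$. It starts at $t_0$, which gives the third part.

A block with $t_{j+1}<T$ contributes $O(L_js(t_j)^{\nu+4})$ to the sum. This is $O(\int s^4d\tau)$, the integral being taken over its segment of the polygon. By Theorem 1(a), these blocks contribute $O(\varepsilon^2)$ in total. The warm-up period and the last block, if there is one, each contribute $O(\varepsilon^{q-\mu})$. ∎

**LEMMA 4.3.** *The probability that $T$ is finite and* (S1) *or* (S2) *holds at $T$ is $O(\varepsilon^2)$.*

*Proof.* For (S2), condition on the history at a time $t_j<T$, and let $a=s(t_j)$. The sum that defines an unlucky block, stopped at $T$, is a martingale with increments $O(\rho(a))$. By Azuma's inequality, the conditional probability that this block causes (S2) is at most

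$$2N\exp\bigl(-\Omega(L_ja^{2J+18})\bigr)\le2N\exp\bigl(-\Omega(a^{-2})\bigr)=O(a^q).$$

Summing over the blocks and using Lemma 4.2 gives $O(\varepsilon^2)$.

For (S1), Lemma 4.2 shows that only (C2) can fail. Let $t<T$. From (1),

$$e_h(t+1)=(1-\xi_h)e_h+\xi_h\bigl(F_h(z)-H_h(x)\bigr)+\eta_h-\bigl(H_h(x(t+1))-H_h(x)\bigr),$$

where unmarked quantities are taken at time $t$. Take absolute values, multiply by $\pi_h$ and sum. By (7), (8), (9) and $G=O(s^{\nu-J})$,

$$D(t+1)\le(R+2\beta)D(t)+O(s^{\nu-J}),\qquad R=\frac{\sum_h(1-\xi_h)\pi_h|e_h|}{D(t)}.$$

We put $R=0$ if $D(t)=0$. Then $0\le R\le1$ and $\mathbb E[R\mid\mathcal F_t]\le1-p$. The conditional $L^q$ norm of $R$ is therefore at most $(1-p)^{1/q}\le1-p/q$.

Let $B(t)=D(t)/\rho(s(t))$. Since $s(t+1)/s(t)=1+O(\varepsilon)$ and $2\beta=p/(4q)$, for small $\varepsilon$ we get

$$\mathbb E[B(t+1)^q\mid\mathcal F_t]^{1/q}\le\Bigl(1-\frac p{2q}\Bigr)B(t)+O(s(t)).$$

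The right side is a convex combination of $B(t)$ and a quantity that is $O(s(t))$. By convexity of the $q$th power,

$$\mathbb E[B(t+1)^q\mid\mathcal F_t]\le B(t)^q+O(s(t)^q)\qquad\text{on the event }t<T.$$

The encoding has $B(0)\le s_0$. By Lemma 4.2, $\mathbb E\,B(\min(t,T))^q=O(\varepsilon^2)$ uniformly in $t$. Markov's inequality, followed by $t\to\infty$, gives $\Pr[T<\infty,\ B(T)>1]=O(\varepsilon^2)$. ∎

*Completion of the proof of Theorem 2.* Call the first block with $t_j<T$ and $s(t_j)\ge2\varepsilon/3$, if there is one, the *signal block*. It has at least $1/\varepsilon$ steps. So the probability that it exists and the output neuron never fires in it is at most $(1-p)^{1/\varepsilon}$. Also, the output neuron almost surely fires infinitely often.

Together with Lemma 4.3, this shows that for small $\varepsilon$ the following all hold with probability at least $1-\delta$:

- either $T=\infty$, or (S3) holds at $T$;
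- the output neuron fires in the signal block, if that block exists;
- the output neuron fires infinitely often.

Assume that they do.

Suppose $M$ does not halt. By Theorem 1(c) and (10), $s(t)\le2s_0<\varepsilon$ for all finite $t\le T$. So (S3) cannot occur, and $T=\infty$. The polygon has infinite duration. Otherwise Theorem 1(b) would bound its scale from below, and its infinitely many segments would have durations bounded from below, a contradiction. Theorem 1(c) and (10) now give $s(t)\to0$.

Every time is calm, so every neuron other than the output is $O(s(t))$. It therefore tends to $0$, and its absolute value is always $O(\delta\varepsilon)\le\delta$. The output neuron equals $\tanh(2s/\varepsilon)$ evaluated at its last firing, or $0$ before its first firing, plus the perturbations accumulated since then. Hence

$$|z_{\rm out}|\le \frac{4s_0}{\varepsilon}+\sum_{t\ge0}(t+t_0)^{-4}\le\delta.$$

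Since it fires infinitely often and the perturbations are summable, it also tends to $0$. This proves (i).

Suppose $M$ halts within space $S$, so that $\mathcal C$ halts after $K=2^{O(S)}$ steps. Put $\Lambda=s_0^{-2}+K=2^{O(S)}$. By Theorem 1(b) and (d), the polygon has duration $O(\Lambda)$ and scale $\Omega(\Lambda^{-1/2})$. Each network step in one of its blocks accounts for $\Omega(\Lambda^{-\nu/2})$ of this duration. Adding the warm-up period and the last block,

$$T=O(\Lambda^{1+\nu/2})=2^{O(S)}.$$

In particular $T$ is finite, so (S3) holds at $T$. By (10), the block that ends at $T$ starts with scale at least $2\varepsilon/3$. Thus the signal block exists and ends by time $T$. Throughout it, $s\ge0.6\,\varepsilon$. When the output neuron fires there, its value becomes at least $\tanh(1.2)-t_0^{-4}>\frac34$. This proves (ii). ∎

## 5. DISCUSSION

The proof uses few properties of the sigmoid.

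**COROLLARY 5.1.** *Let $\varphi$ be computable, real analytic, odd, increasing and 1-Lipschitz, with $\varphi'(0)=1$ and $\sup\varphi>\frac34$. Suppose that all its odd Taylor coefficients at $0$ are nonzero rationals. Then Theorem 2 holds for $\varphi$-networks, with a recursive encoding.*

*Proof.* Replace tanh by $\varphi$ and artanh by the local inverse of $\varphi$. Give the output neuron the weight $b/\varepsilon$, where $b$ is an integer with $\varphi(0.6\,b)>\frac34$, and divide $s_0$ by $b$. The rest of Sections 3 and 4 is unchanged. ∎

Examples are $\arctan x$, $\ x/\sqrt{1+x^2}$, and $\int_0^xe^{-y^2}dy$.

The time bound of Theorem 2 cannot be made subexponential while its tolerance of perturbations is kept. The argument is the known link between precision and space; see Asarin and Bouajjani [1].

**PROPOSITION 5.2.** *Fix a constant $r>0$, a $\sigma$-network with rational weights, and an encoding $(M,\alpha)\mapsto(z(0),t_0)$ of linear length that is computable in linear space. Suppose that in every synchronous run with $|\eta(t)|\le(t+t_0)^{-r}$, the output exceeds $\frac34$ at some time if and only if $M$ halts on $\alpha$. Then there is a machine $M$ for which the first such time, over these runs, has no bound of the form $2^{o(S)}$ in the space $S$ used by $M$.*

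*Proof.* By the space hierarchy theorem [9], some language is decidable in space $O(n^2)$ but not in space $o(n^2)$. Let $M_1$ halt exactly on this language and $M_0$ exactly on its complement, each using space $\Theta(n^2)$ when it halts.

Given $\alpha$ of length $n$, run the network on $(M_0,\alpha)$ and $(M_1,\alpha)$ side by side. At step $t$, compute the new states to $O(\log(t+t_0))$ bits, so that the rounding error is an allowed perturbation. Exactly one of the two outputs eventually exceeds $\frac34$, and this decides the language. If that happens at time $t$, the procedure uses space $O(n+\log t)$. A bound $2^{o(S)}$ for both machines would make this $o(n^2)$, a contradiction. ∎

This lower bound comes from roundoff. We do not know whether random updating by itself, in exact arithmetic, forces an exponential slowdown. We also do not know whether a sigmoidal network can be universal when the rates change abruptly, which is the case $\gamma=0$ of (2), or when the update order is chosen by a fair adversary. In those settings identity (12) fails.
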